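\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\SM}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\dist}{dist}

\title{Undecidability of $(1,\lambda)$-ES Linear Optimization\\ with Constant Step Size\\ and General Movement Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For the $(1,\lambda)$-ES with resampling and constant step size, explicit conditions on the movement distribution are known to give ergodicity on a linear function with one linear constraint. We prove that no algorithm decides ergodicity when the dimension and the number of constraints are arbitrary. For each $\lambda\ge2$, we turn any Turing machine into a linear maximization problem with a unique optimum and a movement distribution. The distribution is specified by finitely many rational numbers, and it has zero mean, sub-Gaussian tails and a continuous strictly positive density. It is not required to be symmetric. If the machine halts, the distances to the constraints form a geometrically ergodic chain. Otherwise, the objective tends to $-\infty$ almost surely from every starting point. If the optimum may be a subspace, all marginals can be made standard normal, so the undecidability lies in the copula. With a non-degenerate Gaussian copula, the same problems always give a geometrically ergodic chain.
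\end{abstract}

\section{Basic Setting}

\begin{definition}
Let $\lambda\ge2$, $\sigma>0$, let $f$ be a linear function on $\R^d$, and let
\[
K=\{x\in\R^d: n_k^\top x<0,\ k=1\dots\ell\}\ne\emptyset .
\]
Let $H$ be a distribution on $\R^d$ with a continuous strictly positive density $h$, and let $M_t^{i,j}$, $i=1\dots\lambda$, $j,t\in\mathbb N$, be independent \emph{movements} with distribution $H$. Starting from $X_0\in K$, the $(1,\lambda)$-ES proceeds as follows:
\begin{enumerate}
\item[(i)] its $i$-th individual in generation $t$ is $X_{t-1}+\sigma M_t^{i,j}$, with the least $j$ for which this point lies in $K$;
\item[(ii)] $X_t$ is the individual with the largest value of $f$.
\end{enumerate}
Then:
\begin{enumerate}
\item[a)] $D_t=(-n_k^\top X_t/\sigma)_{k=1\dots\ell}$ is the vector of \emph{normalized distances} to the constraints.
\item[b)] The program $(f,K)$ is \emph{pointed} if $f<0$ on $\overline K\setminus\{0\}$, i.e., if $0$ is the unique maximizer of $f$ on $\overline K$.
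\item[c)] $H$ is \emph{elementary} if it is a finite mixture, with rational weights, of distributions of vectors whose components are rational affine combinations of $Y_1,\dots,Y_k,|Y_1|,\dots,|Y_k|$. Here the $Y_i$ are independent, and each is either \emph{triangular}, with density $(1-|y|)^+$, or centred normal with $\E|Y_i|=1$.
\end{enumerate}
\end{definition}

An elementary distribution has a finite description, a rational mean and sub-Gaussian tails. In a pointed program, $D_t$ is an injective linear image of $X_t$, and $-f$ is comparable to the norm on $K$. Ergodicity of $(D_t)$ then says that the ES settles within a distance of order $\sigma$ from the optimum, which is what success means for a constant step size. Since $K$ is a cone, we put $\sigma=1$ in all proofs. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $C$ for positive constants that may change from line to line.

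\begin{proposition}\label{basic}
Let $(f,K)$ be pointed, $Z(x)=H(K-x)$ and $F_x(t)=H\{s\in K-x:f(s)\le t\}/Z(x)$.
\begin{enumerate}
\item $(X_t)$ is a homogeneous Markov chain whose step from $x$ has the density
\begin{gather}\label{sel}
h^\star_x(s)=\frac{\lambda}{Z(x)}\,h(s)\,\mathbb I_K(x+s)\,F_x(f(s))^{\lambda-1}\le\frac{\lambda\,h(s)}{H(K)}.
\end{gather}
\item The chain is Lebesgue-irreducible and aperiodic, and bounded subsets of $K$ are small.
\end{enumerate}
\end{proposition}
\begin{proof}
The accepted movements are i.i.d.\ with density $h\,\mathbb I_{K-x}/Z(x)$, and $K\subset K-x$. This gives (\ref{sel}), as for one constraint in \cite{holena}. Given a closed ball in $K$, choose a second ball in $K$ on which $f$ is smaller than everywhere on the first. The second ball bounds $F_x(f(x'-x))$ from below, uniformly for bounded $x$ and for $x'$ in the first ball. So the transition density has a positive lower bound there, which proves 2. \qed
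\end{proof}

\begin{theorem}\label{main}
There is an algorithm that, given a Turing machine $\TM$ and an integer $\lambda\ge2$, outputs a dimension $d$, a pointed program with $f(x)=[x]_1$ and rational $n_1\dots n_\ell$, and an elementary distribution $H$ with zero mean and a continuous strictly positive density, such that for every $\sigma>0$:
\begin{enumerate}
\item If $\TM$ halts on the empty input, then $(D_t)$ is positive Harris recurrent and geometrically ergodic.
\item Otherwise, $(D_t)$ is transient. From every $X_0\in K$, we have $f(X_t)\to-\infty$ a.s., and $\limsup_t f(X_t)/t<0$ with positive probability.
\end{enumerate}
Hence, for each fixed $\lambda\ge2$, no algorithm distinguishes these two cases.
\end{theorem}

The model with one constraint goes back to Arnold \cite{arnold}. Its ergodicity for Gaussian movements was proved by Chotard, Auger and Hansen \cite{cah}. Hole\v{n}a and Chotard \cite{holena,chotard} gave sufficient conditions for continuous strictly positive densities, namely a moment condition and the sign of one integral, and they described such densities by marginals and copulas. Theorem~\ref{main}, and its version with normal marginals in Section~\ref{scop}, show that such conditions cannot be completed to an effective characterization for general linear programs. In our construction, $d$ and $\ell$ depend on $\TM$, and we do not treat the class of symmetric distributions.

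The closest undecidability results known to us concern other models. Gamarnik \cite{gamarnik} treats walks in $\mathbb Z_+^d$ whose transitions can be prescribed separately on each face, and his construction is deterministic. Gamarnik and Katz \cite{katz} treat the deterministic Skorokhod problem with a given initial state. They name arbitrary initial states, and the control of noise over an infinite time, as the obstacles to going further. For stochastic models, there are results on Petri nets with state-dependent weights \cite{finkel} and on Hawkes processes \cite{baeumer}. In our setting, both obstacles of \cite{katz} are present. Moreover, a single centred distribution is used everywhere, the constraints act only by rejection, and every feasible movement has positive density in every generation.

The proof passes from $\TM$ to a stack machine (Section~\ref{sstack}), then to a system of relays in continuous time (Section~\ref{srelay}), and then to an ES (Section~\ref{sreal}). The data are stored in coordinates that have no systematic error, up to exponentially small terms. Each simulated transition enlarges the scale, which makes the random errors summable (Section~\ref{schain}).

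\section{A Stack Machine with Arbitrary Initial Configuration}\label{sstack}

Ergodicity concerns all initial states, so we need a machine that simulates $\TM$ from whatever configuration it is started. The idea of achieving this by recursive calls is due to Hooper \cite{hooper}, and it was applied to the stability of piecewise affine systems in \cite{blondel}. We give a short version with several stacks, because we also need a bound on error propagation. The encoding of stacks by a Cantor set is as in \cite{siegelmann}.

We may assume that $\TM$ works with two stacks, each starting with a marker $\#$ that is never popped. The machine $\SM$ has six stacks, which are infinite words over a common alphabet: two work stacks, a history, a stack of return addresses and two counters. One transition reads the control state and the top symbols, and performs at most one push or pop on each stack. We use four operations.
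\begin{itemize}
\item \emph{open} pushes $\#$ on the work stacks and the initial state of $\TM$ on the history.
\item \emph{step} executes one instruction of $\TM$ and pushes a record of it, including the new state, on the history.
\item \emph{undo} pops a record and reverses that instruction.
\item \emph{close} pops one symbol from each work stack and from the history.
\end{itemize}
With $I,J$ denoting the two counters in either order, the procedure $\mathrm{Run}(I,J)$ is
\begin{enumerate}
\item push $\#$ on $J$; \emph{open};
\item while the top of $I$ is 1: \{pop $I$; \emph{step}; $\mathrm{Run}(J,I)$; push 1 on $J$\};
\item while the top of $J$ is 1: \{pop $J$; \emph{undo}; $\mathrm{Run}(J,I)$; push 1 on $I$\};
\item pop $J$; \emph{close}; return.
\end{enumerate}
The main program repeats \{push 1 on $J$; $\mathrm{Run}(J,I)$\} forever. A return address names one of the three call sites, and each call or return exchanges the roles of the counters. $\SM$ halts whenever an operation is not applicable, in particular when \emph{step} finds $\TM$ in its halting state.

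Let the alphabet be $\{0\dots g-1\}$ and $B=2g+1$. We encode a configuration by $u\in\R^8$. Here $u_0=1$, the number $u_1\in(0,1)$ is a rational code of the control state, and $u_2\dots u_7$ encode the stacks by $a_1a_2\ldots\mapsto\sum_i(2a_i+1)B^{-i}$. A stack with top symbol $a$ thus lies in $[\frac{2a+1}B,\frac{2a+2}B]$. Each non-halting combination $j$ of a control state and top symbols determines a box $Q_j$, on which the transition is a rational linear map $A_j$. This map preserves $u_0$, sets $u_1$ to a multiple of $u_0$, pushes $a$ by $u_i\mapsto(u_i+(2a+1)u_0)/B$, and pops $a$ by the inverse map.

Let $Q_j^\rho$ consist of the points with $u_0=1$ at distance at most $\rho$ from $Q_j$. Fix a rational $\rho\in(0,\frac1{4B})$ such that the sets $Q_j^{2\rho}$ are disjoint subsets of $[0,1]^8$.

\begin{proposition}\label{stack}
\begin{enumerate}
\item If $\TM$ halts, then the sequences with $u^k\in Q_{j_k}^{2\rho}$ and $u^{k+1}=A_{j_k}u^k$ have bounded length.
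\item Otherwise, there is an infinite sequence with $u^k\in Q_{j_k}$ and $u^{k+1}=A_{j_k}u^k$ that has the following property. If $\hat u^k_0=1$ for all $k$, $|\hat u^0-u^0|\le\nu_0$ and $|\hat u^{k+1}-A_{j_k}\hat u^k|\le\nu_{k+1}$, then
\begin{gather}\label{shadow}
|\hat u^k-u^k|\le\sum_{l=0}^kB^l\nu_l .
\end{gather}
\end{enumerate}
\end{proposition}
\begin{proof}
The \emph{budget} of a call is the number, possibly infinite, of 1's on top of its first argument. A call with budget $k$ makes only calls with finite budgets below $k$. By induction, a call with finite budget $k$ either executes the first $k$ steps of $\TM$ and returns with all stacks restored, or halts $\SM$ because $\TM$ halts. If $\TM$ halts after $k_*$ steps, every call with budget greater than $k_*$ therefore halts $\SM$.

1. Suppose that some run of $\SM$ is infinite. All calls made during it have budget at most $k_*$ and restore the stacks, so we can disregard their execution. What remains are the \emph{inherited} activations: the initial one, and those resumed from return addresses that were present initially.

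In each of the three loops, the budgets of successive calls are strictly monotone, so no loop runs forever. Hence no inherited activation is the main program, and infinitely many inherited activations return. Let $k_l$ be the number of 1's on top of $I$ when the $l$-th of them returns. The resumed activation finds these on top of its $J$ and pushes one more 1. In line 3 it moves all the 1's from $J$ to $I$, and if $k_l\ge1$, it makes a call with budget at least $k_l-1$ on the way. Thus $k_l+1\le k_{l+1}\le k_*+1$ for all $l$, which is impossible. So every run is finite. By compactness of the configuration space, the lengths of runs are bounded.

It remains to pass to real vectors. Assign a word $W(t)$ to each real $t$: put $W(t)=a\,W(Bt-2a-1)$ if $t$ is within $2\rho$ of $[\frac{2a+1}B,\frac{2a+2}B]$, and $W(t)=00\ldots$ if there is no such $a$. Under this assignment, $A_j$ acts on $Q_j^{2\rho}$ as the transition of $\SM$. Every sequence in 1 thus gives a run of the same length.

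2. Start the main program with all stacks equal to $\#\#\ldots$ The run is infinite and never pops an initial symbol. So the height $\chi_k$ of a given stack above its initial level lies in $[0,k]$. A push divides the error $e_k$ of that stack by $B$, and a pop multiplies it by $B$. Therefore $|B^{\chi_{k+1}}e_{k+1}-B^{\chi_k}e_k|\le B^{k+1}\nu_{k+1}$. The error in the control state is at most $\nu_k$, and (\ref{shadow}) follows. \qed
\end{proof}

\section{Simulation of the Machine by Means of Relays}\label{srelay}

We next describe the dynamics that the ES will follow on a large scale. It allows a small velocity error in all coordinates, except that the registers behave exactly as long as only one of them is being written.

\begin{definition}\label{drel}
A \emph{relay system} has states $z=(p,w,r)$, made of \emph{visible variables} $p$, \emph{widths} $w$ and \emph{registers} $r$. It consists of a rational vector $b_0$ with zero $r$-part and finitely many \emph{units} $a=(\varphi_a,\omega_a,b_a)$. Here $\varphi_a,\omega_a$ are rational linear forms, $b_a$ is a rational vector, and $\varphi_a(b_a)<0=\omega_a(b_a)$. We require that only $z=0$ satisfies $|\varphi_a(z)|\le\omega_a(z)$ for all $a$. Each unit is of one of three kinds:
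\begin{enumerate}
\item[(i)] a \emph{visible unit}, for which $\varphi_a,\omega_a$ depend only on $p$, and $b_a$ has zero $r$-part;
\item[(ii)] a \emph{clamp} $c$, for which $\varphi_c$ depends only on $r$, $\omega_c$ is a positive multiple of its own width $w_c$, and $b_c$ changes only one register, called the register of $c$;
\item[(iii)] a \emph{guard}, which is not restricted further.
\end{enumerate}
There is one width for each clamp. Then:
\begin{enumerate}
\item[a)] A unit is \emph{idle} if $|\varphi_a|<\omega_a$. A time interval is \emph{reserved for the clamp $c$} if all guards and all other clamps are idle throughout it.
\item[b)] An \emph{$\varepsilon$-solution} is a Lipschitz path with $|\dot z-b_0-\sum_as_ab_a|\le\varepsilon$ a.e., where $s_a(t)\in[-1,1]$, $s_a\varphi_a\ge0$, $s_a=0$ if $a$ is idle, and $s_a=\sgn\varphi_a$ if $|\varphi_a|>\max\{\omega_a,0\}$.
\item[c)] It is \emph{exact} if, on every compact interval reserved for a clamp $c$, $|\varphi_c|$ is non-increasing and all registers other than that of $c$ are constant.
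\end{enumerate}
\end{definition}

\subsubsection{Variables and clamps.}
Put $G=B^6$, $\kappa=\frac1{32G}$, $\gamma=\frac1{400}$, $\eta=\frac{\rho\kappa}{40}$ and $\varepsilon=\frac{\eta\gamma}8$. The registers are $r=(u,v)\in\R^8\times\R^8$. The visible variables are a scale $N$, a clock $\xi\in\R^2$, a survival signal $\zeta$, copies $\tilde w$ and $\tilde r=(\tilde u,\tilde v)$ of the widths and registers, and an auxiliary variable $q$. Basis vectors and norms in this section refer to the coordinates $(p,o)$, where $o=(w-\tilde w,r-\tilde r)$ are the \emph{offsets}. In particular, moving a copy with the offsets fixed also moves its original. For $N>0$, write
\[
(\bar\xi,\bar\zeta,\bar w,\bar r)=(\xi,\zeta,\tilde w,\tilde r)/N,\qquad\bar u=\tilde u/N .
\]
The \emph{phase} is $\psi=\frac{17}{2\pi}\arg\xi$ modulo 17. The passage of $\psi$ from $k$ to $k+1$ is \emph{slot} $k$, and slots $0\dots16$ form a \emph{round}.

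For each box $j$ and $i=0\dots7$, the clamp $(j,i)$ has the register $v_i$ and the \emph{target} $G(A_ju)_i$. For $i=0\dots7$, the clamp $(i)$ has the register $u_i$ and the target $v_i$. In both cases, $\varphi_c$ is a positive multiple of the register minus the target, scaled so that $|\varphi_c|\le|r|/8$. Further, $\omega_c=w_c$, and $b_c$ is $-50$ times the basis vector of the copy of the register.

\subsubsection{The control field.}
Let $\ramp(t)=\min\{1,t^+\}$ and
\[
\pi_k=\ramp(8\|\bar\xi\|)\,\ramp\bigl(3-12\dist(\psi,k+\tfrac12)\bigr).
\]
If $\|\bar\xi\|\ge\frac18$, the pulse $\pi_k$ equals 1 on the middle third of slot $k$ and vanishes outside its middle half. Define the polytopes
\begin{align*}
P_j&=\{\bar u:\tfrac\kappa4\le\bar u_0\le1,\ \bar u/\bar u_0\in Q_j^{\rho}\},\\
P_j^-&=\{\bar u:\tfrac\kappa3\le\bar u_0\le\tfrac12,\ \bar u/\bar u_0\in Q_j^{\rho/2}\}.
\end{align*}
Choose Lipschitz functions $\chi_j(\bar u)\in[0,1]$ equal to 1 on $P_j$ and to 0 on $P_{j'}$ for $j'\ne j$. The desired widths are
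\[
\Omega_{(j,i)}=\tfrac12-\pi_i\chi_j,\qquad\Omega_{(i)}=\tfrac12-\pi_{8+i}.
\]
In the variables $(\bar\xi,\bar w,\bar r)$, define an open set $U$ and a compact set $V\subset U$ by
\begin{align*}
U:\quad&\tfrac14<\|\bar\xi\|<\tfrac34,\quad|\bar w-\Omega|<\tfrac18,\quad|\bar r|<\tfrac12,\\
&\psi\notin[0,8]\ \text{ or }\ \bar u\in\textstyle\bigcup_j\operatorname{int}P_j;\\
V:\quad&\tfrac25\le\|\bar\xi\|\le\tfrac35,\quad|\bar w-\Omega|\le\tfrac1{16},\quad|\bar r|\le\tfrac14,\\
&\psi\in[8.25,16.75]\ \text{ or }\ \bar u\in\textstyle\bigcup_jP_j^-.
\end{align*}
From ramps of the quantities in these inequalities, form a Lipschitz function $\chi\in[0,1]$ that equals 1 on $V$ and vanishes within a known distance $d_0>0$ of the complement of $U$. With constants $C_1,C_2$ fixed below, put
\begin{gather}\label{field}
\begin{aligned}
R&=-1+\ramp(1+4\bar\zeta)\bigl(1+\gamma+12G\,\pi_{16}\ramp(4\bar u_0/\kappa-4)\bigr),\\
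\Phi_\xi&=\tfrac{2\pi}{17}(-\bar\xi_2,\bar\xi_1)+(\tfrac14-\|\bar\xi\|^2)\bar\xi,\qquad\Phi_w=C_1(\Omega-\bar w),\\
\Phi_\zeta&=C_2\bigl(\chi\ramp(4\bar\zeta)-\tfrac12-\bar\zeta\bigr).
\end{aligned}
\end{gather}
The \emph{control field} on the cube $|(\bar\xi,\bar\zeta,\bar w,\bar r)|\le1$ has the components $R$ in $N$, $\Phi_\xi+\bar\xi R$ in $\xi$, $\Phi_\zeta+\bar\zeta R$ in $\zeta$, $\Phi_w+\bar wR$ in $\tilde w$, and zero in $\tilde r,q,o$.

We approximate it within $\varepsilon$ by $b_0+\sum_ab_a\sgn l_a$, with rational affine forms $l_a$ on the cube, in such a way that the bound holds whichever values in $[-1,1]$ are given to $\sgn0$. This is the usual ridge-function argument. Approximate each non-zero component by a polynomial, write it as a combination of powers of linear forms, and replace each power by a staircase with small jumps. For each term we include the visible unit $(Nl_a+q,\,0,\,b_a-k_ae_q)$. Here $Nl_a$ is linear in $p$, and $k_a$ is so large that the sign condition of Definition~\ref{drel} holds.

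\subsubsection{Confinement.}
Let $C_3-2$ bound the speed caused by $b_0$ and all units introduced so far. Add $C_3e_N$ to $b_0$, and add the units
\[
(N,0,-C_3e_N),\quad(q,0,-5C_3e_q),\quad(s,N,-5C_3e_s),\quad(o_i,\eta N,-5C_3e_{o_i}),
\]
where $s$ runs over the components of $(\xi,\zeta,\tilde w,\tilde r)$. The units for $\tilde r$ and $o$ are guards, and the others are visible. This completes a relay system.

Along any $\varepsilon$-solution, each of $|q|$, $N^-$, $(|s|-N^+)^+$ and $(|o_i|-\eta N^+)^+$ decreases at rate at least 1 while it is positive. When all of them vanish, we call the solution \emph{settled}. It then remains settled, and $|z|=N$.

For a settled solution with $N>0$, let a prime denote the derivative with respect to the time $\tau$ given by $d\tau=dt/N$. Up to errors of at most $4\varepsilon$,
\begin{gather}\label{chart}
(\ln N)'=\dot N=R,\qquad\bar\xi'=\Phi_\xi,\qquad\bar w'=\Phi_w,\qquad\bar\zeta'=\Phi_\zeta,
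\end{gather}
except that a coordinate equal to $\pm1$ receives an additional inward term. A coordinate has derivative zero a.e.\ on the set where it equals $\pm1$. Hence $|\bar\xi'|$, $|\bar r'|$ and $|\Omega'|$ have explicit bounds independent of $C_1,C_2,C_3$, and $|\bar w'|$ has an explicit bound independent of $C_2,C_3$.

We can therefore fix $C_1$ so large that $|\bar w_c-\Omega_c|$ strictly decreases whenever it exceeds $\frac1{32}$. After a visit to the complement of $U$, $\chi$ vanishes for a $\tau$-time bounded below independently of $C_2$. We fix $C_2\ge2$ so large that $\bar\zeta$ falls from 1 to 0 within that time, and within $\tau$-time 1. The approximation and $C_3$ are chosen afterwards. All functions involved are computable and have computable Lipschitz bounds, so the system is computable from $\TM$.

A correctly running system will satisfy, at the start of each round,
\begin{gather}\label{start}
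\begin{gathered}
\tfrac25\le\|\bar\xi\|\le\tfrac35,\qquad|\bar w-\Omega|\le\tfrac1{16},\qquad\tfrac14\le\bar\zeta\le\tfrac34,\\
|r|\le N/5,\qquad|o|\le\eta N/2,\qquad\kappa/2\le u_0/N\le2\kappa .
\end{gathered}
\end{gather}
A round is \emph{regular of type $j$} if two conditions hold. First, for $i=0\dots7$, slots $i$ and $8+i$ are reserved for the clamps $(j,i)$ and $(i)$, respectively, and each of them contains a non-degenerate interval on which its clamp has $\varphi_c=0>\omega_c$. Second, all clamps and guards are idle at the slot boundaries and in slot 16. For an exact solution, such a round moves each register monotonically to its target, so it replaces both $u$ and $v$ by $GA_ju$.

\begin{proposition}\label{relay}
Let $z$ be an exact $\varepsilon$-solution of this system.
\begin{enumerate}
\item If $\TM$ halts, then $z(t)=0$ for some $t\le C|z(0)|$, with $C$ independent of $z$.
\item Suppose that at time $t_0$ we have $N>0$, $q=0$, $\psi=0$, (\ref{start}), $u/u_0\in Q_j$ and $A_ju/u_0\in Q_{j'}$. Then a regular round of type $j$ follows and takes time at most $CN(t_0)$. Both $N$ and $\psi$ increase strictly until after its end, and at its end all inequalities in (\ref{start}) are strict.
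\end{enumerate}
\end{proposition}
\begin{proof}
For a settled solution, the choice of $\eta$ gives
\begin{gather}\label{copy}
|u/u_0-\tilde u/\tilde u_0|\le\rho/4
\end{gather}
whenever one of $u,\tilde u$ has its zeroth component at least $\kappa N/4$ and its normalization in $[0,1]^8$.

Call a settled solution \emph{alive} while $N>0$, $\zeta>0$ and $(\bar\xi,\bar w,\bar r)\in U$. During such a period, (\ref{chart}) gives $\psi'\in[\frac12,2]$ and $\dot N\ge\gamma/2$. Where the last term of $R$ vanishes, we have $\dot N\le2\gamma$, and this enlarges $N$ by a factor less than $\frac54$ per round. As $\frac d{dt}|o_i|\le\varepsilon<\eta\dot N/2$, the guards are idle after the first instant of the period.

Consider a round in which the solution is alive and the guards are idle. In slots $0\dots7$, continuity keeps $\bar u$ in a single $P_j$. A clamp with $\Omega_c=\frac12$ is idle, since $w_c/N>\frac38-\eta>|\varphi_c|/N$. So the slots are reserved as required. In the middle third of its slot, the remaining clamp has $w_c/N<-\frac38+\eta<0$. There its register approaches the target at speed at least 49 while $\varphi_c\ne0$. If $N_0$ is the scale at the start of the slot, the first half of that third lasts at least $N_0/12$, whereas $|r|\le\frac54N_0$. So $\varphi_c$ reaches 0 in the first half and stays there. The round is thus regular, and the same reasoning applies to an initial part of a round.

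1. The solution is settled at time $|z(0)|$, with $N\le C|z(0)|$. Suppose that $N>0$ then. Since $R$ is bounded, a bounded $\tau$-time changes $N$ by a bounded factor and takes real time $O(N)$. At the start of each round during which the solution is alive, $u/u_0\in Q_j^{2\rho}$ by (\ref{copy}). Proposition~\ref{stack} bounds the number of consecutive such rounds. So the solution ceases to be alive within a bounded $\tau$-time. By the choice of $C_2$, we have $\zeta\le0$ at most one unit of $\tau$-time later. After one more unit, $\bar\zeta\le-\frac14$ holds permanently. Then $\dot N\le-\frac12$ until $z=0$.

2. The solution is settled and alive at $t_0$. We show that, as long as it is alive in this round, it stays in $V$.

The fields for $\|\bar\xi\|$ and $\bar w-\Omega$ point strictly inward at the bounds in (\ref{start}), and $|o_i|-\eta N/2$ strictly decreases. All targets have absolute value at most $2\kappa GN=N/16$. Hence $|r|\le N/5$ and $|\bar r|\le\frac14$ throughout, and $|r|\le N/16$ at the end.

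Until $\psi=8.25$, the vector $u$ is unchanged and $u_0/N\ge0.4\kappa$. So $\bar u\in P_j^-$ by (\ref{copy}). In slot 16, $u$ has its final value, and $u_0/N$ decreases from a value in $[\kappa,2G\kappa]$. The last term of $R$ vanishes when $u_0/N\le\kappa-\eta$. Therefore $u_0/N\ge\frac45(\kappa-\eta)>\kappa/2$, and $\bar u\in P_{j'}^-$.

The solution thus stays in $V$, where $\chi=1$. This keeps $\bar\zeta$ in $[\frac14,\frac34]$, and strictly inside after $t_0$. As $V$ is a compact subset of $U$, the solution is alive until after the end of the round. Finally, suppose that $u_0/N>\frac32\kappa$ at the end. Then $\bar u_0\ge\frac54\kappa$ throughout slot 16, and its middle third, of $\tau$-length at least $\frac16$, multiplies $N$ by at least $e^{2G}$. This contradicts $u_0/N\le2G\kappa$ at the start of the slot. \qed
\end{proof}

\section{Realization of Relays by a Movement Distribution}\label{sreal}

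We now construct $(f,K)$ and $H$ from a relay system, an accuracy $\varepsilon$ and $\lambda\ge2$. Each unit gets a new coordinate $y_a$, which the movements press against three constraints. The constraint that is touched determines which of two opposite movements is rejected, and this produces the output of the unit.

\subsubsection{The program.}
Multiply each pair $(\varphi_a,\omega_a)$ by a positive number so that $\varphi_a(b_a)=-2$. This does not change the solutions. The points of the search space are $x=(f,(y_a)_a,z)$, and $K$ is the set on which all the \emph{slacks}
\[
y_0=-f-\sum_ay_a,\qquad y_a,\qquad y_a^\pm=y_a+\omega_a(z)\mp\varphi_a(z)
\]
are positive. If $x\in\overline K$ and $f\ge0$, then $f$ and all $y_a$ vanish, so $z=0$ by Definition~\ref{drel}. The program is therefore pointed.

\subsubsection{The distribution.}
$H$ is the normalized mixture of the following \emph{moves}, where $\Delta$ denotes an increment. The rational parameters are chosen in this order: $\Lambda,\Lambda_1,\Lambda_2$ large, then $\delta$ small, then $\nu$ and $\varpi$ small.

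(i) The \emph{main moves} have the following weights and increments:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}l}
move&weight&$\Delta z$&$\Delta y$\\\hline
push of $a$&1&0&$-1$ in $y_a$, $0$ elsewhere\\
shift $a\pm$&$\delta$&$\mp b_a$&$1$ in $y_a$, $\Lambda$ elsewhere\\
drift move&$\delta$&$b_0$&$\Lambda$ in every $y_a$
\end{tabular}
\end{center}
A noise $\nu\Xi$ is added to $(\Delta y,\Delta z)$. The coordinates $y_a-\Lambda$, $p$, $w$, $r$ of $\Xi$ are independent and triangular. In the three moves of a clamp $c$, the form $\varphi_c$ replaces the register of $c$ in this list. Independently of the noise, $\Delta f+\Lambda_1$ is triangular.

For large $\Lambda$, the noise increases all $y_a$ and $y_a^\pm$. For large $\Lambda_1$, every main move increases $y_0$. Moreover, the drift move is never rejected, and the push of $a$ can be rejected only by the three constraints of $a$. The shift $a\pm$ can be rejected only by $y_a^\pm>0$, and its increment of $y_a^\pm$ has the same distribution as that of the push, namely $-1$ plus noise.

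(ii) The \emph{improving move} has weight 1. It has $(\Delta y,\Delta z)=\nu\Xi$, and $\Delta f-\Lambda_2$ is an independent triangular variable.

(iii) The \emph{background} has total weight $\varpi$ and makes the density positive. A purely Gaussian background would bias the source registers of a clamp, so we add components that cancel this bias. Use the coordinates $(f,y,p,W,r)$ with $W_c=y_c+\omega_c$, so that $y_c^\pm=W_c\mp\varphi_c(r)$. The background is the mixture, with equal weights, of a distribution $\Gamma_0$ and one distribution $\Gamma_c$ for each clamp.

Under $\Gamma_0$, all these coordinates are i.i.d.\ centred normal with mean absolute value 1. Let $Y$ be the $r$-part of such a vector. Let $d_c$ be the multiple of the basis vector of the register of $c$ with $\varphi_c(d_c)=1$, and let $k_c=\nabla\varphi_c/\|\nabla\varphi_c\|^2$, both in the register space. Then $\Gamma_c$ is obtained from $\Gamma_0$ by the replacements
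\begin{gather}\label{back}
\Delta r=Y+2\varphi_c(Y)(d_c-k_c),\qquad\Delta W_{c'}=2+\Lambda\sum_i|Y_i|+Y'_{c'}\quad(c'\ne c),
\end{gather}
with independent triangular $Y'_{c'}$. The map $Y\mapsto\Delta r$ is an invertible shear that preserves $\varphi_c$. For large $\Lambda$, $\Gamma_c$ increases $y_{c'}^\pm$ for all $c'\ne c$.

(iv) The \emph{compensating move} has weight $\varpi$. It equals $-\mu/\varpi$ plus independent triangular noise in the coordinates $(f,y,p,w,r)$, where $\mu$ is the weighted sum of the means of all other moves. We have $\mu_r=0$, $\mu_z=O(\delta)$, $\mu_{y_a}=-1+O(\delta)$, and $\mu_f\ge1$ for large $\Lambda_2$. For small $\varpi$, this move therefore increases all $y_a,y_a^\pm$, and its $\Delta f$ is lower than in (i) and (ii).

The resulting $H$ is elementary and has zero mean. Every component has a continuous density, and that of $\Gamma_0$ is strictly positive.

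Let $m(x)=\int s\,h_x^\star(s)\,ds$ be the mean step, which is bounded by (\ref{sel}). Let $\beta_a(x)$ and $\beta_a^\pm(x)$ be the probabilities that the push of $a$ and the shift $a\pm$ are rejected at $x$. By (i),
\begin{gather}\label{beta}
\begin{gathered}
\beta_a^\pm=0\ \text{ if }y_a^\pm>1,\qquad\beta_a=\beta_a^\pm\ \text{ if }y_a>1\text{ and }y_a^\mp>1.
\end{gathered}
\end{gather}

\begin{proposition}\label{drift}
For all small $\delta$, one can compute $\nu,\varpi$ for which the following statements are true.
\begin{enumerate}
\item There is a function $\theta(x)$, bounded above and away from zero, with
\begin{gather}\label{mean}
\frac{m_z}{\delta\theta}=b_0+\sum_a(\beta_a^+-\beta_a^-)b_a+O(\delta),\qquad\frac{m_{y_a}}\theta=\beta_a-1+O(\delta).
\end{gather}
The implied constants are computable from the relay system. Moreover, $m_{y_0}\le-\theta$ whenever $y_0$ exceeds a constant.
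\item Let $c$ be a clamp, and let $y_a^\pm\ge L$ for all guards $a$ and all clamps $a\ne c$. Then the components of $m(x)$ in the registers other than that of $c$ are $O(e^{-L})$. If also $\pm\varphi_c(x)\ge L$, then $\pm\varphi_c(m(x))\le Ce^{-L}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Formula (\ref{sel}) holds with unnormalized weights as well, and then $Z(x)\in[\delta,C]$ because the drift move is always accepted. In the main moves, $\Delta f$ has a common distribution and is independent of the other increments and of acceptance. So each main move contributes to $(m_y,m_z)$ its weight, times $\E[(\Delta y,\Delta z);\text{accepted}]$, times the common factor
\[
\theta(x)=\frac\lambda{Z(x)}\,\E F_x(\Delta f)^{\lambda-1}.
\]
Counting only the drift move in $F_x$ gives $\delta^{\lambda-1}C^{-\lambda}\le\theta\le\lambda/\delta$, uniformly in $\nu,\varpi\le1$.

For fixed $\delta$, the noise in (i) and (ii) contributes $O(\nu)$ and the background contributes $O(\varpi)$. On the support of the compensating move, $F_x\le2\varpi/\delta$. So that move contributes $O(\varpi^{\lambda-1})$: it centres $H$, but selection suppresses it since $\lambda\ge2$. Choosing $\nu,\varpi$ so that all these terms are below $\delta^2\inf\theta$ gives (\ref{mean}).

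For large $y_0$, the improving move is always accepted. Its factor is at least $\theta$ because $F_x$ is monotone, and it lowers $y_0$ by at least $\Lambda_2-1$. The main moves contribute at most $C\theta$ to $m_{y_0}$, with $C$ independent of $\Lambda_2$. This proves the last claim for large $\Lambda_2$.

2. Keep $Z(x)$ and $F_x$ in (\ref{sel}), but omit from the indicator the constraints assumed to have slack at least $L$. By the sub-Gaussian tails, this changes $m(x)$ by $O(e^{-L})$. Apart from $y_c^\pm>0$, the remaining constraints and the selection factor depend only on $(f,y,p)$.

The two shifts of a guard, or of a clamp other than $c$, are now always accepted, and their mean $r$-parts cancel. In all moves of (i), (ii) and (iv) other than those of $c$, the register noise is centred and independent of acceptance and selection, and there is no further deterministic $r$-part. The same holds in the moves of $c$ for every register other than that of $c$.

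In the background, $(\Delta f,\Delta y,\Delta p)$ is independent of $(\Delta W,\Delta r)$ and has the same distribution in all components. So it only contributes a common non-negative factor. For $c'\ne c$, $\Gamma_{c'}$ never violates $y_c^\pm>0$, and its $\Delta r$ is centred. Under $\Gamma_0$ and $\Gamma_c$, the pair $(\Delta W_c,\Delta\varphi_c)$ has the same distribution, and this pair decides the constraints $y_c^\pm>0$. By (\ref{back}), the conditional means of $\Delta r$ given the pair are $k_c\Delta\varphi_c$ and $(2d_c-k_c)\Delta\varphi_c$. Their sum is a multiple of $d_c$, which proves the first claim.

If $\varphi_c(x)\ge L$, then $y_c^-=y_c^++2\varphi_c\ge2L$, so we can omit that constraint too. The shift $c-$ is then always accepted and has $\E\Delta\varphi_c=-2$. The shift $c+$ has $\Delta\varphi_c>0$ and $\E\Delta\varphi_c=2$. Their joint contribution to $\varphi_c(m)$ is thus non-positive. In the push of $c$, in $\Gamma_0$ and in $\Gamma_c$, the increment $\Delta\varphi_c$ is centred and independent of the other relevant increments, and acceptance is non-increasing in it. These contributions are non-positive as well. The other sign is symmetric. \qed
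\end{proof}

We pass to the large scale by the method of fluid limits \cite{dai}, keeping track of the error in the registers. Let $L_n\to\infty$ and $\sqrt{L_n}\le E_n=o(L_n)$. A sequence of deterministic paths $X^n$ in $K$ is \emph{admissible} on $[0,T]$ if $|X_0^n|=O(L_n)$ and
\begin{gather}\label{err}
e_t(X^n):=\Bigl|X_t^n-X_0^n-\sum_{s<t}m(X_s^n)\Bigr|\le E_n\qquad(t\le TL_n).
\end{gather}
Along a subsequence, $X^n_{\lfloor L_nt\rfloor}/L_n$ then converges uniformly to a Lipschitz path $x(t)$ in $\overline K$. Define the \emph{gaps} $g_0=y_0$ and
\[
g_a=\min\{y_a,y_a^+,y_a^-\}=y_a-(|\varphi_a|-\omega_a)^+ .
\]

\begin{proposition}\label{fluid}
For a sufficiently small $\delta$, computable from the relay system and $\varepsilon$, every such limit has the following properties.
\begin{enumerate}
\item Each gap decreases at rate at least $1/C$ while it is positive.
\item Once all gaps vanish, $z$ is an exact $\varepsilon$-solution after a time change with derivative in $[1/C,C]$.
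\item In that period, let $I$ be a compact interval reserved for $c$. On $L_nI$, the registers of $X^n$ other than that of $c$ vary by $O(E_n)$. If $\varphi_c=0>\omega_c$ on a non-degenerate subinterval of $I$, then $\varphi_c(X^n)=O(E_n)$ at the right end of $L_nI$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take weak-$*$ limits of $\theta$, $\theta\beta_a$ and $\theta\beta_a^\pm$ along the rescaled paths, and denote the limits in the same way. Then (\ref{mean}) holds with $\dot x$ in place of $m$, and (\ref{beta}) holds a.e.\ with ``$>0$'' in place of ``$>1$''. In particular, $\dot g_a=\theta(\beta_a-1+O(\delta))$, and $\beta_a=0$ where $g_a>0$. Together with the bound on $m_{y_0}$, this proves 1.

Once $g_a$ vanishes, $\beta_a=1-O(\delta)$. If $a$ is idle, both $y_a^\pm$ are positive, so $\beta_a^\pm=0$. If $\varphi_a>0$, then $y_a^->0$ and $\beta_a^-=0$. If in addition $\varphi_a>\omega_a$, then $y_a>0$ and $\beta_a^+=\beta_a=1-O(\delta)$. The case $\varphi_a<0$ is symmetric. So $z$ is an $O(\delta)$-solution in the time $\int\delta\theta\,dt$, and we take $\delta$ so small that this error is below $\varepsilon$.

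On $L_nI$, the slacks $y_a^\pm$ of the guards and of the other clamps are at least a fixed positive multiple of $L_n$. Proposition~\ref{drift} and (\ref{err}) give the first claim of 3. They also give
\begin{gather}\label{mono}
|\varphi_c(X^n_{t_2})|\le|\varphi_c(X^n_{t_1})|+O(E_n)\qquad(t_1\le t_2\text{ in }L_nI).
\end{gather}
Indeed, single steps are $O(E_n)$, and during an excursion of $\pm\varphi_c$ above $E_n$, its accumulated mean increment is at most $CL_ne^{-E_n}=o(1)$. In the limit, these bounds give exactness, which proves 2.

Finally, consider a compact subinterval with $\varphi_c=0>\omega_c$. If $|\varphi_c(X^n)|\le CE_n$ at some time in it, (\ref{mono}) finishes the proof. Suppose that this fails for infinitely many $n$, with $C$ so large that no single step can jump across $[-CE_n,CE_n]$. Then $\varphi_c(X^n)$ keeps one sign there, say $\varphi_c(X^n)>E_n$. Since $\omega_c<0$, both $y_c$ and $y_c^-$ exceed 1, so $\beta_c^-=0$ and $\beta_c^+=\beta_c$. In the limit, $\varphi_c$ has derivative $-2+O(\delta)$ in the changed time. This contradicts $\varphi_c=0$. \qed
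\end{proof}

\section{Markov Chain Properties in the Halting and Non-Halting Case}\label{schain}

\begin{proof}[of Theorem~\ref{main}]
Apply Section~\ref{sreal} to the relay system of Section~\ref{srelay}. By (\ref{sel}), $X_t-X_0-\sum_{s<t}m(X_s)$ is a martingale whose increments have uniformly bounded conditional exponential moments. Bernstein's inequality gives, for $t\ge1$ and $a>0$,
\begin{gather}\label{bern}
P_x(e_t(X)>a)\le C\exp\bigl(-\min\{a^2/t,a\}/C\bigr).
\end{gather}

1. Let $\TM$ halt. If $z$ and all gaps vanish, then $x=0$. So by Propositions~\ref{relay} and~\ref{fluid}, there is $T$ such that every limit path with $|x(0)|\le1$ vanishes at some time before $T$.

It follows that there is $\vartheta>0$ with this property: if $L=|X_0|$ is large and $e_t(X)\le\vartheta L$ for all $t\le TL$, then $|X_t|\le L/2$ for some $t\le TL$. Otherwise, counterexamples with $\vartheta\to0$ and $L\to\infty$ would form an admissible sequence whose limit avoids 0.

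Let $\varsigma$ be the first time with $|X_t|\le L/2$, truncated at $\lceil TL\rceil$. By (\ref{bern}), $P_x(|X_\varsigma|>L/2)\le Ce^{-L/C}$. For small $\alpha>0$, (\ref{sel}) gives $\E_xe^{2\alpha|X_\varsigma|}\le e^{C\alpha L}$. With $\alpha'=\alpha/(4T)$, the Cauchy--Schwarz inequality yields
\[
\E_xe^{\alpha|X_\varsigma|+\alpha'\varsigma}\le e^{\alpha'(TL+1)}\bigl(e^{\alpha L/2}+Ce^{C\alpha L-L/C}\bigr)\le e^{\alpha L},
\]
provided that $\alpha$ is small enough and $L$ exceeds some $L_*$.

Iterate this at successive stopping times and apply Fatou's lemma. For the first time $\varsigma_*\ge0$ at which $|X_t|\le L_*$, we obtain
\[
V_*(x):=\E_xe^{\alpha'\varsigma_*}\le e^{\alpha|x|}.
\]
Outside the small set $\{|x|\le L_*\}$, we have $\E_xV_*(X_1)=e^{-\alpha'}V_*(x)$. On that set, $\E_xV_*(X_1)$ is bounded. The Geometric Ergodic Theorem (\cite{meyn}, Theorem~15.0.1) now applies with the everywhere finite function $V_*$, and gives the first claim.

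2. Let $\TM$ not halt, and take $u^k,j_k$ from Proposition~\ref{stack}. Choose $x^*\in\overline K$ with all gaps zero, $N=1$, $q=0$, $\psi=0$, $u=\kappa u^0$, and strict inequalities in (\ref{start}). Let $X_0\in K$ satisfy $|X_0-Lx^*|<1$. By (\ref{bern}), with probability tending to 1 as $L\to\infty$,
\begin{gather}\label{good}
e_t(X)\le(L+t)^{2/3}\quad\text{for all }t.
\end{gather}

We claim that for large $L$, every such path satisfying (\ref{good}) has times $0=t_0<t_1<\dots$ with the properties below. Here $N_k$ and $\hat u^k$ are the values of $N$ and $u/u_0$ at $t_k$.
\begin{enumerate}
\item[(a)] At $t_k$, (\ref{start}) holds and $|\psi|\le N_k^{-1/4}$.
\item[(b)] $N_k\ge B^4N_{k-1}$, $t_k-t_{k-1}\le C_*N_{k-1}$, and $N\ge N_{k-1}/2$ on $[t_{k-1},t_k]$.
\item[(c)] $|\hat u^k-A_{j_{k-1}}\hat u^{k-1}|\le N_{k-1}^{-0.3}$.
\end{enumerate}
The constant $C_*$ is any number larger than the bound, from Propositions~\ref{relay} and~\ref{fluid}, on the duration of a round started at $N=1$. Property (a) holds at $t_0$. If the properties hold up to $k$, then $L+t_k\le CN_k$. Moreover, since $4\cdot0.3>1$, (\ref{shadow}) gives, uniformly in $k$,
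\begin{gather}\label{close}
|\hat u^k-u^k|\le\frac CL+\sum_{l\ge1}B^l\bigl(B^{4(l-1)}N_0\bigr)^{-0.3}\le CL^{-0.3}.
\end{gather}

Suppose that the claim fails. Then there are paths, with $L\to\infty$, for which the construction cannot be continued beyond some index $k$ depending on the path. Use $N_k$ as their scale. By (\ref{good}), they are admissible on every fixed horizon, with errors $O(N_k^{2/3})$. Pass to a subsequence on which the rescaled paths converge, $t_k/N_k\to t^*$, and $j_k=j$ and $j_{k+1}=j'$ are constant.

The limit starts at a non-negative multiple of $x^*$, so its gaps and $q$ vanish identically. By (a) and (\ref{close}), it meets the assumptions of part 2 of Proposition~\ref{relay} at $t^*$. It therefore performs a regular round of type $j$.

The limiting phase increases strictly through the end of this round, and a single generation changes the phase by $O(N_k^{-1/3})$. So we can choose $t_{k+1}$ with $|\psi|=O(N_k^{-1/3})$, such that $t_{k+1}/N_k$ tends to the end of the round. The strict inequalities there give (a). They also give (b), because the limit of $N_{k+1}/N_k$ is at least $G/4>B^4$. Now apply part 3 of Proposition~\ref{fluid} to each slot. The slots can be slightly extended, since all clamps and guards are idle at their boundaries. We get
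\[
u(t_{k+1})=GA_ju(t_k)+O(N_k^{2/3}),
\]
which implies (c). So the construction can be continued, and this contradiction proves the claim.

By (b), $N\ge(L+t)/C$ for all $t$ on the event (\ref{good}). Hence $\limsup_tf(X_t)/t<0$ on that event. From every point of $K$, the open set $K\cap\{|x-Lx^*|<1\}$ is reached in one generation with positive probability. So this escape has positive probability from every start.

A recurrent irreducible chain would, from almost every start, visit a given ball in $K$ infinitely often a.s.\ (\cite{meyn}, Theorem~9.0.1). Our chain is therefore transient, and the expected number of visits to each small set is finite (\cite{meyn}, Theorem~8.0.1). Bounded sets are small, so $|X_t|\to\infty$ and $f(X_t)\to-\infty$ a.s. \qed
\end{proof}

\begin{remark}
The dependence of $H$ on $\lambda$ cannot be avoided. Fix a pointed program and an $H$ as in Definition~1 with a finite exponential moment, and let $O\subset K$ be a ball on which $f>-1$. If $f(x)\le-2$, the movements in $2x/f(x)+O$ are feasible, uniformly bounded, and increase $f$ by at least 1. So they have probability at least some $p_0>0$. The mean increment of $f$ is then at least $1-C(1-p_0)^{\lambda-1}$. For large $\lambda$ and small $\alpha$, the drift function $e^{-\alpha f}$ gives geometric ergodicity.
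\end{remark}

\section{Movement Distributions with Normal Marginals and General Copulas}\label{scop}

Following the decomposition proposed in \cite{holena}, we finally ask whether the marginals or the copula are responsible for Theorem~\ref{main}. By Sklar's theorem \cite{sklar}, a distribution with standard normal marginals is determined by its copula. If the distribution has a continuous strictly positive density, then so has the copula on the open unit cube. We first need a coupling, which rests on the classical representation of a centred distribution as a mixture of centred two-point distributions.

\begin{proposition}\label{couple}
Let $M$ be a centred, absolutely continuous, sub-Gaussian random variable. There is a sub-Gaussian variable $S$ such that $S+M$ and $S$ have the same distribution, and the distribution of $S$ given $M=s$ is weakly continuous in $s\in\R$.
\end{proposition}
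\begin{proof}
Let $g$ be the density of $M$. On $(0,\infty)$, consider the probability densities $g_\pm(t)=t\,g(\pm t)/\E M^+$. If $M>0$, put $a=M$, draw $b$ from $g_-$, and draw $S'$ uniformly from $(-b,0)$. If $M<0$, put $b=-M$, draw $a$ from $g_+$, and draw $S'$ uniformly from $(0,a)$. The triple $(a,b,S')$ has the density $g(a)g(-b)/\E M^+$ on $\{-b<S'<a\}$. Given $(a,b)$, the variable $S'$ is thus uniform on $(-b,a)$, and $S'\mapsto S'+M$ is a rotation of that interval.

Let $S_\pm$ be a uniform variable on $(0,1)$ times an independent variable with density $g_\pm$, all independent of the above. Put $S=S'+S_+$ with probability $b/(a+b)$, and $S=S'-S_-$ otherwise. Given $(a,b)$, the added term is independent of $S'$, so $S+M$ and $S$ have the same distribution. Weak continuity is clear for $s\ne0$. At $s=0$, both one-sided limits are the distribution of $S_+-S_-$. All variables used are sub-Gaussian. \qed
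\end{proof}

\begin{theorem}\label{copula}
Let $(f,K)$ and $H$ be the output of the algorithm in Theorem~\ref{main}. On $\R^d\times\R^d$, consider the maximization of $f(x-x')$ subject to $x-x'\in K$. There is a movement distribution with standard normal marginals and a continuous strictly positive copula density for which statements 1 and 2 of Theorem~\ref{main} hold for this program. It is given by explicit formulas from $H$ and two rational numbers computable from $H$.
\end{theorem}
\begin{proof}
Write $H=p_0\Gamma_0+(1-p_0)H'$. Here $p_0>0$, $\Gamma_0$ is a non-degenerate centred Gaussian distribution, and $H'$ is centred and sub-Gaussian with a continuous density. Let $\phi_s$ be the centred normal density with variance $s$. Take a rational $t\in((1-p_0)^2,1)$ and a small rational $\epsilon>0$. We construct a movement $(A,A')$ with $A-A'=\epsilon M$, where $M$ has distribution $H$.

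With probability $1-p_0$, draw $M$ from $H'$. Draw $S_i$ given $[M]_i$ as in Proposition~\ref{couple}, independently for different $i$. Let $[A']_i$ be $\epsilon S_i$ plus an independent centred normal variable of variance $t$, and put $A=A'+\epsilon M$. Then $[A]_i$ and $[A']_i$ both have the density $\mu_i*\phi_t$, where $\mu_i$ is the distribution of $\epsilon S_i$.

With probability $p_0$, draw $M$ from $\Gamma_0$, and let $s_i$ be the variance of $\epsilon[M]_i/2$. Put $A=Y+\epsilon M/2$ and $A'=Y-\epsilon M/2$, where the components of $Y$ are independent of each other and of $M$, with densities
\begin{gather}\label{rest}
\frac1{p_0}\bigl(\phi_{1-s_i}-(1-p_0)\,\mu_i*\phi_{t-s_i}\bigr).
\end{gather}
These functions integrate to 1. They are strictly positive for small $\epsilon$, because
\[
\sup\frac{\mu_i*\phi_{t-s_i}}{\phi_{1-s_i}}\le\sqrt{\frac{1-s_i}{t-s_i}}\;\E\exp\frac{\epsilon^2S_i^2}{2(1-t)}\ \xrightarrow[\epsilon\to0]{}\ \frac1{\sqrt t}<\frac1{1-p_0}.
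\]
The tail bounds for $S_i$ are computable from $H$, so a suitable $\epsilon$ is computable.

Convolving (\ref{rest}) with $\phi_{s_i}$ shows that every marginal of the mixture has the density $\phi_1$. Both parts of the mixture have continuous joint densities, the first by the weak continuity in Proposition~\ref{couple}. The density of the second is strictly positive. Acceptance and selection depend only on $x-x'$, and this difference performs the ES of Theorem~\ref{main} with step size $\epsilon\sigma$. \qed
\end{proof}

\begin{example}
Keep the program and the marginals of Theorem~\ref{copula}, but use a non-degenerate Gaussian copula, for instance the product copula. Then $(D_t)$ is geometrically ergodic for every $\TM$ and every $\lambda\ge2$.

Indeed, $x-x'$ performs an ES with centred Gaussian movements on a pointed program. After a linear change of variables and a rescaling of $f$, the movements are standard normal and $\|\nabla f\|=\|n_k\|=1$. Gaussian integration by parts in (\ref{sel}) gives
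\[
m(x)=\alpha(x)\nabla f-\sum_k\alpha_k(x)\,n_k,\qquad\alpha(x)=\lambda(\lambda-1)\int_\R F_x^{\lambda-2}(F_x')^2,
\]
with boundary terms $0\le\alpha_k(x)\le\lambda\,\phi_1(n_k^\top x)/H(K)$. The distributions $F_x$ are tight, so for a large fixed $a$, the integral $\int_{-a}^aF_x^{\lambda/2-1}F_x'$ is bounded away from zero. By the Cauchy--Schwarz inequality, so is $\alpha(x)$. Consequently,
\[
x^\top m(x)\le\alpha(x)f(x)+C\le C-\|x\|/C .
\]
Since $\|x+s\|\le\|x\|+(x^\top s+\|s\|^2/2)/\|x\|$, the norm has uniformly negative mean increments outside a ball. Its increments have uniformly bounded exponential moments. So $e^{\epsilon\|x\|}$ satisfies the geometric drift condition for small $\epsilon>0$.
\end{example}

\end{document}
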